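# Streaming $k$-Submodular Maximization under Noise: The Optimal Trade-off with Memory and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Thai (2020) introduced the problem of maximizing a $k$-submodular function on $n$ elements under a size budget $B$, in one pass, when values are known only up to an adversarial factor $1\pm\epsilon$. They obtained ratio $O(1+\epsilon B)$. We determine the optimal ratio up to a factor $O(\log nk)$, simultaneously in $n,k,B,\epsilon$, the memory $m=\Omega(B\log B)$ and the query budget, from polynomial to unlimited. In polynomial time it is
$$1+\epsilon\min\{B,\,n/m\}+\min\Big\{\epsilon B,\ \ nk/B,\ \ \epsilon\sqrt{nk}+(\epsilon^2n^2k/m)^{1/4}\Big\},$$
for monotone and non-monotone objectives alike. In a randomly ordered stream, the optimal ratio is the same expression without the fourth root.

## 1. Introduction

In $k$-submodular maximization under a size constraint (**M$k$SC**), one selects at most $B$ of $n$ elements and gives each of them one of $k$ labels. The objective $f$ has diminishing returns. The labels may be topics of a marketing campaign or types of sensors (Ohsaka & Yoshida, 2015).

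In such applications $f$ is often only estimated, and the data may not fit in memory. Nguyen & Thai (2020) therefore studied **Noisy M$k$SC** in a stream, where the algorithm sees only a function $F$ within a factor $1\pm\epsilon$ of $f$. Their algorithms DSTREAM and RSTREAM have ratio $O(1+\epsilon B)$, because each element of the optimum contributes its own error. To our knowledge, no better dependence on the noise has been published for this problem, and no lower bound relates noise to memory.

This leaves the basic question open. How much noise can a streaming algorithm tolerate, and does streaming make noise more harmful?

**Our Contribution.** For a positive integer $t$, let
$$\alpha_t=\epsilon\sqrt{\frac{nk}{t}},\qquad \varphi_t=\Big(\frac{\epsilon^2n^2k}{tm}\Big)^{1/4},$$
$$R_t=1+\epsilon\min\Big\{B,\frac nm\Big\}+\min\Big\{\frac{\epsilon B}{t},\ \frac{nk}{B},\ \alpha_t+\varphi_t\Big\}.\tag{1}$$
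Let $R_t^{\rm rand}$ be (1) with $\varphi_t$ deleted.

- We give a one-pass algorithm, BSTREAM, that holds $m$ elements and makes $(nk)^{O(t)}$ queries. Its ratio is $O(R_t)$ in any order and $O(R_t^{\rm rand})$ in random order. For $t=1$ it runs in polynomial time (Theorem 1).
- We prove that both ratios are optimal up to a factor $O(\log nk)$ (Theorem 2).

The formula has four consequences.

1. **Small memory.** If $mB\le n^{1-\Omega(1)}$, the ratio $O(1+\epsilon B)$ of Nguyen and Thai is optimal up to a constant factor, even with unlimited computation.
2. **Unlimited computation.** When $\epsilon B\gg\log n$, a constant ratio requires memory $\Omega(\epsilon n)$, and $O(\epsilon n+B\log B)$ suffices.
3. **Polynomial time.** For $m\le n$ and $nk\gg B$, the largest noise that allows a constant ratio is $\max\{1/B,\ \sqrt m/(n\sqrt k)\}$, up to logarithmic factors.
4. **Order matters polynomially.** Take $k=2$, $B=n^{3/4}$, $m=\Theta(B\log B)$ and $\epsilon=n^{-1/2}$. The earlier guarantee is $O(n^{1/4})$. The optimal polynomial-time ratio is $\tilde\Theta(n^{1/16})$ in adversarial order and $\Theta(1)$ in random order. Without noise, both are constant.

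**Organization.** Section 2 gives definitions and related work. Section 3 presents BSTREAM, and Section 4 its step routines. Section 5 proves the lower bounds, and Section 6 concludes. Deferred proofs appear in the appendix.

## 2. Preliminaries

### 2.1. Problem Definition

Let $|V|=n\ge2$. A **$k$-set** is a map $\mathbf x:V\to\{0,1,\dots,k\}$, where $0$ means unselected. Its size $|\mathbf x|$ is the size of its support, and it is **feasible** if $|\mathbf x|\le B$. We use the following notation.

- $\mathbf x_T$ is the restriction of $\mathbf x$ to $T$, and $\mathbf x\sqsubseteq\mathbf y$ means that $\mathbf x$ is a restriction of $\mathbf y$.
- $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree.
- $\mathbf x\sqcup\mathbf y$ takes the labels of both and drops every element with two different nonzero labels.
- $\mathbf x\triangleright\mathbf y$ equals $\mathbf x$ on $supp(\mathbf x)$ and $\mathbf y$ elsewhere.
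- $\mathbf x^+$ shifts every nonzero label cyclically by one. For $k=1$ we put $\mathbf x^+=\mathbf 0$.

A function $f$ is **$k$-submodular** if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$ for all $\mathbf x,\mathbf y$. Write $\Delta_{e,i}f(\mathbf x)$ for the gain from giving the unselected element $e$ label $i$. Ward & Živný (2016) showed that $k$-submodularity is equivalent to two properties: $\Delta_{e,i}f$ is non-increasing under $\sqsubseteq$, and $\Delta_{e,i}f+\Delta_{e,j}f\ge0$ for $i\ne j$.

**Definition 1 (Noisy M$k$SC).** Let $1\le B\le n$ and $0<\epsilon\le1/2$. Let $f\ge0$ be $k$-submodular with $f(\mathbf 0)=0$, and monotone if $k=1$. Given oracle access to a fixed function $F$ with $|F-f|\le\epsilon f$, find a feasible $k$-set maximizing $f$.

Let $\mathbf o$ be an optimal solution, with $f(\mathbf o)>0$, and let $O=supp(\mathbf o)$. An algorithm has **ratio** $r$ if $f(\mathbf o)\le r\,\mathrm E[f(\text{output})]$ on every instance. In random order, the expectation includes the order.

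A one-pass algorithm with **memory** $m$ knows $n,k,B,\epsilon$ and holds at most $m$ elements at a time. It may query any $k$-set, feasible or not, whose support it holds. A discarded element is lost. Our lower bounds allow unlimited additional working space and any feasible output.

**Lemma 1.** Let $\mathbf x\sqsubseteq\mathbf x'$, and let $\mathbf y$ have support disjoint from that of $\mathbf x'$.

(a) $f(\mathbf x'\sqcup\mathbf y)-f(\mathbf x')\le f(\mathbf x\sqcup\mathbf y)-f(\mathbf x)\le f(\mathbf y)$.

(b) $f(\mathbf x')-f(\mathbf x'\sqcup\mathbf y)\le f(\mathbf x\sqcup\mathbf y^+)-f(\mathbf x)$.

(c) If $\mathbf y$ has independent uniform labels on its support, then $\mathrm Ef(\mathbf x'\sqcup\mathbf y)\ge f(\mathbf x')$.

(d) Add the elements of $\mathbf y$ to $\mathbf x'$ in a fixed order, and let $d_e$ be the gain of $e$. Then $f(\mathbf x'\sqcup\mathbf y_T)-f(\mathbf x')\ge\sum_{e\in T}d_e$ for all $T\subseteq supp(\mathbf y)$. In particular, $\mathrm Ef(\mathbf y_T)\ge pf(\mathbf y)$ if $T$ contains each element with probability $p$.

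The **random solution** is a uniformly random $B$-subset of $V$ with independent uniform labels. Let $\rho$ be its expected value.

**Lemma 2.** We have $\rho\ge\frac{B}{2nk}f(\mathbf o)$. If $\mathbf X$ selects each element of some $V'\subseteq V$ independently with probability $p$, with a uniform label, then $\mathrm Ef(\mathbf X)\le(1+pn/B)\rho$.

### 2.2. Related Work

**Maximizing $k$-submodular functions.** With an exact oracle, Greedy has ratio 2 for monotone M$k$SC (Ohsaka & Yoshida, 2015). This is optimal for large $k$ (Iwata et al., 2016), and Chen (2026) found the exact unconstrained monotone threshold for each $k$. Our potential function adapts the hybrid solutions used by Ward & Živný (2016), Ohsaka & Yoshida (2015) and Nguyen & Thai (2020).

**Noisy function optimization.** For $k=1$, Horel & Singer (2016) showed that Greedy tolerates $\epsilon=O(1/B)$, and that $\epsilon\ge n^{-1/2+\Omega(1)}$ can force exponentially many queries. Zheng et al. (2021) proved $O(1+\epsilon B)$ bounds for Greedy with general $k$.

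Our hard instances use two devices from Horel and Singer: a constant offset, and an oracle that reports a surrogate whenever the error allowance permits. Our addition is to spend the whole allowance on the latest part of the stream that a query touches.

Averaging an oracle over perturbations was used against random noise by Hassidim & Singer (2017), and against adversarial error in convex optimization by Risteski & Li (2016). The inequality behind Lemma 4 is the standard degree-one Bessel inequality for product spaces (O'Donnell, 2014).

**Streaming optimization.** Thresholding with lazy guesses is due to Badanidiyuru et al. (2014). Its ratio 2 is optimal for $k=1$ (Feldman et al., 2020), and Yang et al. (2019) studied streaming under noise for $k=1$. Spaeh et al. (2025) give constant ratios for $k$-submodular streams with exact oracles. We also borrow random selection from a buffer (Chekuri et al., 2015) and subsampling of the stream (Feldman et al., 2018).

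## 3. BSTREAM Algorithm

BSTREAM samples the stream and collects the sample in buffers. It measures gains in the presence of a random $k$-set drawn from the current buffer, so that all elements of the buffer share one error allowance.

### 3.1. BSTREAM with known $f(\mathbf o)$

**Description.** To **record** a feasible $k$-set is to query it and keep it if its $F$-value is the largest recorded so far. Let $M$ be this largest value. The algorithm records all $k$ singletons of every arriving element, and records the random solution at the end. Every recorded $\mathbf x$ has $f(\mathbf x)\le2M$. The output is the best recorded $k$-set, and has value at least $2M/3$.

The parameters are a threshold $\tau$, a buffer size $z$, a sampling rate $q$, a smoothing rate $\theta$ and a number of rounds $P$. They satisfy
$$B\le z\le qn\le n,\qquad qB\ge1,\qquad 0\le\theta\le\frac B{2z},\qquad (P-1)q\le\frac14.\tag2$$

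In each **round**, every element not yet sampled joins a sample $U$ independently with probability $q$. For $P=1$ this is a coin toss on arrival, and works in any order. In random order, any $P$ is possible in one pass: if $n'$ elements remain, let $U$ be the next $\mathrm{Bin}(n',q)$ of them. The sample is cut into consecutive buffers of size $z$, the last possibly smaller.

A **smoothing** of a set gives each of its elements, independently, each nonzero label with probability $\theta/k$ and label $0$ otherwise.

Let $\mathbf s$ be the current solution, $Z$ the current buffer minus $supp(\mathbf s)$, and $\mathbf X$ a smoothing of $Z$. For a distribution $\mu$ of subsets $T\subseteq Z$ and $k$-sets $\mathbf a,\mathbf c$ on $Z$, define
$$G(\mu,\mathbf a)=\mathrm E_{T,\mathbf X}\big[f(\mathbf s\sqcup\mathbf X_{Z\setminus T}\sqcup\mathbf a_T)-f(\mathbf s\sqcup\mathbf X_{Z\setminus T})\big],$$
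$$D(\mathbf c)=\mathrm E_{\mathbf X}\big[f(\mathbf s\sqcup(\mathbf X\triangleright\mathbf c))-f(\mathbf s\sqcup\mathbf X)\big].$$
Put $|\mu|=\mathrm E|T|$ and $G^*(\mu)=\max_{\mathbf a}G(\mu,\mathbf a)\ge0$. By Lemma 1(c), the maximum is attained at some $\mathbf a\in[k]^Z$.

**Definition 2.** A **step routine with error profile $\kappa$** returns either a move $(\mu,\mathbf a)$ or *close*. In a move, $\mathbf a\in[k]^Z$ and $1\le|T|\le B$ for every $T$ in the support of $\mu$. With probability at least $1-1/(3n^2)$ the answer is *correct*, which means:

- for a move, $G(\mu,\mathbf a)\ge\max\{\tau|\mu|,\ G^*(\mu)/9\}$;
- for *close*, every nonempty feasible $\mathbf c$ on $Z$ has $D(\mathbf c)\le3\tau|\mathbf c|+216\,\epsilon M\,(1+\kappa(|\mathbf c|))$.

Section 4 constructs three routines. The costs below assume $\epsilon\ge1/(2B)$.

| Routine | Smoothing | $\kappa(b)$ | Cost per call |
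|---|---|---|---|
| ENUM | $\theta=0$ | $b/t$ | $(nk)^{O(t)}$ time |
| GRAD ($t=1$) | $\theta>0$ | $\sqrt{kb/\theta}$ | polynomial time |
| REWEIGHT | $\theta>0$ | $\sqrt{kb/(t\theta)}$ | $e^t(nk)^{O(1)}$ queries |

**Algorithm 1** (one run of BSTREAM, with threshold $\tau$)

```
s = 0
for each round, and each buffer of that round:
    while the step routine returns a move (μ, a):
        draw T from μ and record a_T
        s = s ⊔ a_T
        if |s| > B: end this run
        record s and s⁺
```

**Proposition 1.** Suppose (2) holds and $\frac{f(\mathbf o)}{96B}<\tau\le\frac{f(\mathbf o)}{48B}$. Then BSTREAM has ratio
$$O\Big(1+\frac1{Pq}+\frac{\theta qn}B+\epsilon\min\Big\{B,\frac nz\Big\}+\Lambda\Big),$$
where $\Lambda=\epsilon B/t$ for ENUM, and $\Lambda=\alpha_t\sqrt{B/(\theta z)}$ for GRAD and REWEIGHT.

*Proof.* Here $M$ denotes the final recorded value. Say that the run **aborts** when $|\mathbf s|>B$ or when a call is incorrect. In the second case, the analysis freezes $\mathbf s$ before the answer is used. Let $\Gamma$ be the sum of $G(\mu,\mathbf a)$ over the moves executed up to the abort or the end of the run.

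**Claim 1.** $\mathrm E\Gamma\le4\,\mathrm EM$, and $f(\mathbf o)\Pr[\text{abort}]=O(\mathrm EM)$.

Consider a round that starts before any abort, with solution $\mathbf s_0$ and unsampled set $V'$. Call its sample $U$ *typical* if $|U|\le\lceil32qn\rceil$ and $|U\cap O|\le\lceil32qB\rceil$. Let $\mathbf c=\mathbf o_U$ if $U$ is typical, and $\mathbf c=\mathbf 0$ otherwise. With $\mathbf X$ now a smoothing of all of $U$, define
$$\Psi(\mathbf s)=\mathrm E_{\mathbf X}\big[f(\mathbf s\triangleright\mathbf X\triangleright\mathbf c)-f(\mathbf s\triangleright\mathbf X)\big].$$

**Claim 2.** Given the history before the round,
$$\mathrm E\Psi(\mathbf s_0)\ge q\Big(\frac{f(\mathbf o_{V'})}4-\frac{f(\mathbf o)}{16}-f(\mathbf s_0)-f(\mathbf s_0^+)-\Big(1+\frac{\theta qn}B\Big)\rho\Big).$$

**Claim 3.** A correct move lowers $\Psi$ by at most $27\,G(\mu,\mathbf a)$ in expectation over $T$.

**Claim 4.** Always $\Psi\le f(\mathbf o)$. If the round ends without an abort, then at its end
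$$\Psi\le3\tau|\mathbf c|+O(qM)\big(\epsilon\min\{B,n/z\}+\Lambda\big).$$

At the start of any round, each element is unsampled with the same probability, which is at least $3/4$ by (2). So $\mathrm Ef(\mathbf o_{V'})\ge\frac34f(\mathbf o)$ by Lemma 1(d). Excluding histories that have already aborted costs at most $f(\mathbf o)\Pr[\text{abort}]$ in this expectation. Also $f(\mathbf s_0)+f(\mathbf s_0^+)\le4M$ and $\rho\le2\,\mathrm EM$. By Claims 1 and 2, the expected sum of the initial potentials is at least
$$Pq\Big(\frac{f(\mathbf o)}8-O(\mathrm EM)\Big(1+\frac{\theta qn}B\Big)\Big).$$
By Claims 3 and 4, and because $\mathrm E|\mathbf c|\le qB$, the same sum is at most
$$27\,\mathrm E\Gamma+f(\mathbf o)\Pr[\text{abort}]+Pq\Big(3\tau B+O(\mathrm EM)\big(\epsilon\min\{B,n/z\}+\Lambda\big)\Big).$$
Now use $3\tau B\le f(\mathbf o)/16$ and Claim 1, and divide by $Pq$. ∎

### 3.2. BSTREAM without known $f(\mathbf o)$

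Let $\Delta$ be the largest $F$-value of a singleton seen so far. Each buffer is processed by one run for every power of two $\tau\in[\Delta/(144B),\,2\Delta]$. A run starts from $\mathbf 0$ when its threshold enters this range and is deleted when the threshold leaves it. All runs share the buffer and the record.

**Theorem 1.** Let $m\ge26B\log_2(2B)$, and let $t$ be a positive integer. With suitable parameters, BSTREAM uses one pass, memory $m$ and $(nk)^{O(t)}$ queries, and has ratio $O(R_t)$. In random order it can attain ratio $O(R_t^{\rm rand})$. For $t=1$ it runs in polynomial time.

*Proof.* Let $\tau$ be the power of two required by Proposition 1. Since $\Delta\le\frac32f(\mathbf o)$, its run is never deleted. Before that run starts, every singleton seen has $f$-value at most $2\Delta<\tau$. Then $D(\mathbf c)\le\tau|\mathbf c|$, so skipping a buffer is a correct *close*. Hence Proposition 1 applies.

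Set $z=\min\{n,\lfloor m/2\rfloor\}$. At most $\log_2(288B)+1$ runs are active at a time. Their solutions, the record, the random solution and the arriving element fit in the other half of the memory. The number of calls is polynomial.

We may assume $\epsilon\ge1/(2B)$, since $R_t\le2$ at $\epsilon=1/(2B)$. Note that $n/z\le\max\{1,3n/m\}$. We distinguish which term attains the last minimum in (1), or in $R_t^{\rm rand}$.

If it is $nk/B$, the random solution suffices by Lemma 2. If it is $\epsilon B/t$, use ENUM with $P=q=1$.

Otherwise $\alpha_t\le\epsilon B/t$, so $n\le B^2\le Bz$. Thus every $q\ge z/n$ satisfies $qB\ge1$. Use GRAD if $t=1$ and REWEIGHT otherwise.

*Random order.* Take $q=z/n$, $\theta=B/(2z)$ and $P=\lceil1/(4q)\rceil$. Then $1/(Pq)\le4$, $\theta qn/B=1/2$ and $\Lambda=\sqrt2\,\alpha_t$.

*Arbitrary order.* Put $r=1+\alpha_t+\varphi_t$, and take
$$P=1,\qquad q=\max\Big\{\frac1r,\frac zn\Big\},\qquad\theta=\min\Big\{\frac B{2z},\frac{rB}{2qn}\Big\}.$$
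Then $1/q\le r$ and $\theta qn/B\le r/2$. Moreover
$$\frac B{\theta z}=2\max\Big\{1,\frac{qn}{rz}\Big\}\le6\max\Big\{1,\frac n{r^2m}\Big\}.$$
Since $\varphi_t^2=\alpha_t\sqrt{n/m}$, we get $\Lambda=O(\alpha_t+\varphi_t^2/r)=O(r)$. ∎

## 4. The Step Routines

In this section $\mathbf X$ is a smoothing of $Z$. Every call first calibrates the size of the noise. It draws $\lceil n^2\ln(6n^2)\rceil$ copies of $\mathbf X$, cuts each by a fixed rule into $\lceil|\mathbf X|/B\rceil$ feasible pieces, and records the pieces. It then sets $\omega=6M$.

**Lemma 3.** With probability at least $1-1/(6n^2)$, we have $\mathrm E_{\mathbf X}[f(\mathbf s\sqcup\mathbf X)^2]\le\omega^2$.

We assume this event below, and allow another $1/(6n^2)$ for sampling errors. All singletons seen are recorded, so every $F$-value used is at most $3nM$.

### 4.1. GRAD

**Description.** Let $g(e,i)=\mathrm E\,\Delta_{e,i}f(\mathbf s\sqcup\mathbf X_{Z\setminus\{e\}})$, and let $g_F$ be the same expression with $F$ in place of $f$. GRAD computes estimates $\tilde g$ within $\epsilon\omega/(2\sqrt n)$ of $g_F$. By Hoeffding's inequality, polynomially many samples suffice. It sets
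$$\mathbf a(e)=\arg\max_i\tilde g(e,i),\qquad w_e=\max\{0,\ \tilde g(e,\mathbf a(e))-\tau\},\qquad\sigma=2\epsilon\omega\sqrt{k/\theta}.$$
If $\|w\|_2\le2\sigma$, it returns *close*. Otherwise it returns $(\mu,\mathbf a)$, where $\mu$ picks $\{e\}$ with probability $w_e/\|w\|_1$.

**Lemma 4.** GRAD is a step routine with $\kappa(b)=\sqrt{kb/\theta}$.

*Proof.* Let $\eta_e=\max_i|\tilde g(e,i)-g(e,i)|$. We first show that $\|\eta\|_2\le\sigma$.

Put $\zeta=F(\mathbf s\sqcup\mathbf X)-f(\mathbf s\sqcup\mathbf X)$ and $u_e(i)=\mathrm E[\zeta\mid\mathbf X(e)=i]-\mathrm E\zeta$. The variables $u_e(\mathbf X(e))$ are projections of $\zeta$ onto mutually orthogonal subspaces. Hence
$$\sum_e\mathrm E\,u_e(\mathbf X(e))^2\le\mathrm E\zeta^2\le\epsilon^2\omega^2.$$
Every value of $\mathbf X(e)$ has probability at least $\theta/k$, so
$$\big(g_F(e,i)-g(e,i)\big)^2=\big(u_e(i)-u_e(0)\big)^2\le\frac{2k}\theta\,\mathrm E\,u_e(\mathbf X(e))^2.$$
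Therefore $\|\eta\|_2\le\epsilon\omega\sqrt{2k/\theta}+\epsilon\omega/2\le\sigma$.

Suppose GRAD moves, and let $\bar w=\mathrm E_\mu w_e=\|w\|_2^2/\|w\|_1$. By Cauchy–Schwarz, $\mathrm E_\mu\eta_e\le\sigma\|w\|_2/\|w\|_1\le\bar w/2$. Thus $G(\mu,\mathbf a)\ge\tau+\bar w/2$ and $G^*(\mu)\le\tau+3\bar w/2$, so the move is correct.

Suppose GRAD closes. Every pair has $g(e,i)\le\tau+w_e+\eta_e$. By Lemma 1(a) and Cauchy–Schwarz,
$$D(\mathbf c)\le(1-\theta)\sum_{e\in supp(\mathbf c)}g(e,\mathbf c(e))\le\tau|\mathbf c|+3\sigma\sqrt{|\mathbf c|}.$$
The last term equals $36\,\epsilon M\kappa(|\mathbf c|)$. ∎

### 4.2. ENUM and REWEIGHT

**Description.** Each of these routines searches a family of distributions.

- ENUM has $\theta=0$. It uses the point masses on sets $T$ with $1\le|T|\le\min\{t,B\}$.
- REWEIGHT uses one distribution $\mu_A$ for each $A\subseteq Z$ with $1\le|A|\le B$. Under $\mu_A$, each element of $A$ joins $T$ independently with probability $\delta_A=\min\{1/2,\sqrt{t\theta/(k|A|)}\}$.

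Let $G_F$ be $G$ with $F$ in place of $f$, and now put $\sigma=3\epsilon\omega$. The routine computes $\tilde G$ within $\epsilon\omega$ of $G_F$, for all $\mu$ in its family and all $\mathbf a\in[k]^Z$. It looks for a $\mu$ such that a maximizer $\mathbf a$ of $\tilde G(\mu,\cdot)$ satisfies
$$\tilde G(\mu,\mathbf a)\ge\tfrac32\tau|\mu|+2\sigma.\tag3$$
If it finds one, it returns this pair, with $\mu$ conditioned on $T\ne\emptyset$. Otherwise it returns *close*.

**Lemma 5.** ENUM and REWEIGHT are step routines with the profiles and costs listed in Section 3.1.

The family of REWEIGHT is exponentially large. However, all of its estimates can be obtained by reweighting one sample of size $e^t(nk)^{O(1)}$. The proof is in Appendix D.

## 5. Lower Bounds

**Theorem 2.** Let $m\ge B$. Every one-pass algorithm with memory $m$ and at most $(nk)^t$ queries has ratio $\Omega(R_t/\log nk)$. In random order, its ratio is $\Omega(R_t^{\rm rand}/\log nk)$. Both bounds hold already for monotone $f$.

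The proof uses two lemmas, both for $m\ge B$. The first places no limit on queries.

**Lemma 6.** In either order, every one-pass algorithm with memory $m$ has ratio at least $\frac\epsilon{32}\min\{B/\log_2n,\ n/m\}$. If $mB\le n^{1-\gamma}$ with $0<\gamma\le1$, its ratio is at least $\gamma\epsilon B/12$.

The second lemma divides the stream into blocks of length $W$, each containing hidden valuable elements. The oracle conceals only the last block that a query touches. An algorithm can therefore learn about a block only after the block has ended, when it has already discarded most of it.

**Lemma 7.** Consider a one-pass algorithm with memory $m$ and at most $Q\ge1$ queries. Put $L=\ln(2nQ)$ and $u=\min\{\epsilon B/L,\ nk/B\}$. Let $1\le r\le u/2$, and let $W\in[n/B,\,n]$ be an integer. Suppose that either

(i) $W=n$ and $r\le\epsilon\sqrt{nk/L}$, or

(ii) $W\ge rm$ and $r^3W\le\epsilon^2n^2k/(4L)$.

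Then the ratio is at least $r/40$. In case (i), this also holds in random order.

*Proof of Theorem 2.* Take $Q=(nk)^t$, so that $1\le L\le3t\ln(nk)$. Define $\alpha_L$ and $\varphi_L$ as in (1), with $L$ in place of $t$. Whenever the $r$ chosen below is less than 1, the bound $r/40$ is trivial.

Case (i) with $r=\min\{u,\alpha_L\}/2$ gives ratio at least $\min\{u,\alpha_L\}/80$ in either order.

For adversarial order, suppose $\varphi_L>\alpha_L$. Since $\varphi_L^4=\alpha_L^2n/m$, we have $\varphi_L^2<n/m$. Take
$$r=\min\{u,\varphi_L\}/2,\qquad W=\lceil\max\{rm,\ n/B\}\rceil.$$
Then $rm\le r^2m\le n$, so $W\le n$. Also $W\le2\max\{rm,n/B\}$, and
$$2r^4m\le\frac{\epsilon^2n^2k}{8L},\qquad\frac{2r^3n}B\le\frac n{4B}\Big(\frac{\epsilon B}L\Big)^2\frac{nk}B\le\frac{\epsilon^2n^2k}{4L}.$$
So case (ii) applies. Altogether, the ratio in adversarial order is at least $\min\{u,\max\{\alpha_L,\varphi_L\}\}/80$.

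Replacing $t$ by $L$ lowers each term of (1) by a factor of at most $3\ln(nk)$. Lemma 6 supplies the remaining term. ∎

## 6. Conclusion

We have determined, up to one logarithmic factor, the optimal one-pass ratio for Noisy M$k$SC in adversarial and random order. The loss $\epsilon B$ is unavoidable with small memory, and (1) shows how more memory and more queries reduce it.

Our constants are large, so the earlier algorithms remain preferable when $\epsilon B=O(1)$. Our lower bounds rely on the rule that only held elements can be queried. We leave open the optimal constants, and the number of passes needed to remove $\varphi_t$ in adversarial order.

## A. Organization of the Appendix

Appendices B, C, D and E contain the proofs deferred from Sections 2, 3, 4 and 5, respectively.

## B. Basic Inequalities

**Proof of Lemma 1.** Parts (a) and (d) follow by adding elements one at a time and using diminishing returns.

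For (b) with $k\ge2$, the meet and the join of $\mathbf x'\sqcup\mathbf y$ and $\mathbf x'\sqcup\mathbf y^+$ both equal $\mathbf x'$. Hence $f(\mathbf x')-f(\mathbf x'\sqcup\mathbf y)\le f(\mathbf x'\sqcup\mathbf y^+)-f(\mathbf x')$, and (a) finishes the proof.

For (c) with $k\ge2$, sum $\Delta_{e,i}f+\Delta_{e,j}f\ge0$ over all pairs $i\ne j$. This shows that a uniform label has nonnegative expected gain.

For $k=1$, parts (b) and (c) follow from monotonicity. ∎

**Proof of Lemma 2.** Ward & Živný (2014) proved that uniformly random labels on the whole ground set attain, in expectation, a fraction $1/4$ of the maximum of a nonnegative $k$-submodular function for $k=2$, and $1/k$ for $k\ge3$. For $k=1$ and monotone $f$ they attain the maximum. Apply this to $f$ restricted to the random $B$-subset $T$. It gives $\rho\ge\mathrm Ef(\mathbf o_T)/(2k)\ge Bf(\mathbf o)/(2nk)$.

For the second statement, Lemma 1(c) lets us assume $V'=V$. Split $\mathbf X$ at random into $\lceil|\mathbf X|/B\rceil$ feasible pieces. Given its size, each piece is uniformly distributed, so its expected value is at most $\rho$ by Lemma 1(c). Sum over the pieces using Lemma 1(a). ∎

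## C. BSTREAM Algorithm

**Proof of Claim 1.** By Lemma 1(a), a move raises $f(\mathbf s)$ by at least $G(\mu,\mathbf a)$ in expectation. The final $\mathbf s$ is a disjoint union of at most two recorded $k$-sets. Hence $\mathrm E\Gamma\le\mathrm Ef(\mathbf s)\le4\,\mathrm EM$.

Correct moves also give $\tau\,\mathrm E|\mathbf s|\le\mathrm E\Gamma$. By Markov's inequality,
$$\Pr[|\mathbf s|>B]\le\frac{4\,\mathrm EM}{\tau B}\le\frac{384\,\mathrm EM}{f(\mathbf o)}.$$
A run has at most $n$ closes and $B+1$ moves. So some call is incorrect with probability at most $1/n\le1/B$. Finally, $f(\mathbf o)/B\le2M$, because all singletons are recorded. ∎

**Proof of Claim 2.** Generate the pair $(U,\mathbf X)$ in the opposite order. First $\mathbf X$ selects each element of $V'$ independently with probability $q\theta$. Then every other element of $V'$ joins $U$ independently with probability
$$q'=\frac{q(1-\theta)}{1-q\theta}\in[q/2,\,q].$$

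Fix $\mathbf X$. Add the elements of $\mathbf o_{V'\setminus supp(\mathbf X)}$ to $\mathbf s_0\sqcup\mathbf X$ in a fixed order, with gains $d_e$. By Lemma 1(d) and (a), $\sum_e\max\{d_e,0\}\le f(\mathbf o)$. By Lemma 1(d), the integrand of $\Psi(\mathbf s_0)$ is at least
$$\mathbf 1[U\text{ typical}]\sum_{e\in U}d_e\ \ge\ \sum_{e\in U}d_e-\sum_e\max\{d_e,0\}\,\mathbf 1[e\in U,\ U\text{ atypical}].$$

Call a set $A$ *large* if $|A|\ge32qn$ or $|A\cap O|\ge32qB$. If $U$ is atypical, then $U\setminus\{e\}$ is large. Given $\mathbf X$, the latter event is independent of $e\in U$, and it implies that $U$ is large. So the conditional expectation of the integrand is at least
$$q'\sum_ed_e-q\,f(\mathbf o)\Pr[U\text{ large}\mid\mathbf X].$$
By Markov's inequality, $\Pr[U\text{ large}]\le1/16$.

By Lemma 1(b) and (a),
$$\sum_ed_e=f\big(\mathbf s_0\sqcup(\mathbf X\triangleright\mathbf o_{V'})\big)-f(\mathbf s_0\sqcup\mathbf X)\ge f(\mathbf X\triangleright\mathbf o_{V'})-f(\mathbf s_0^+)-f(\mathbf s_0)-f(\mathbf X).$$
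By Lemma 1(c) and (d),
$$\mathrm Ef(\mathbf X\triangleright\mathbf o_{V'})\ge\mathrm Ef(\mathbf o_{V'\setminus supp(\mathbf X)})\ge f(\mathbf o_{V'})/2.$$
Lemma 2 bounds $\mathrm Ef(\mathbf X)$. Combining these bounds with $q/2\le q'\le q$ proves the claim. ∎

**Proof of Claim 3.** Let $\mathbf w=(\mathbf s\triangleright\mathbf X)_{V\setminus T}$ and $\mathbf w'=(\mathbf s\triangleright\mathbf X\triangleright\mathbf c)_{V\setminus T}$. Then $\mathbf s\sqcup\mathbf X_{Z\setminus T}\sqsubseteq\mathbf w\sqsubseteq\mathbf w'$. The expected decrease of $\Psi$ is the expectation of
$$\begin{aligned}&\big[f(\mathbf w'\sqcup(\mathbf X\triangleright\mathbf c)_T)-f(\mathbf w')\big]+\big[f(\mathbf w')-f(\mathbf w'\sqcup\mathbf a_T)\big]\\&\quad+\big[f(\mathbf w\sqcup\mathbf a_T)-f(\mathbf w)\big]-\big[f(\mathbf w\sqcup\mathbf X_T)-f(\mathbf w)\big].\end{aligned}$$
Given $T$, the restriction $\mathbf X_T$ is independent of $(\mathbf w,\mathbf w')$. We may therefore replace it by $\mathbf X'_T$, where $\mathbf X'$ is an independent smoothing.

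- Given $\mathbf X'$, the first bracket has expectation at most $G(\mu,(\mathbf X'\triangleright\mathbf c)_Z)$, by Lemma 1(a).
- The second has expectation at most $G(\mu,\mathbf a^+)$, by Lemma 1(b).
- The third has expectation at most $G(\mu,\mathbf a)$, by Lemma 1(a).
- The fourth has nonnegative expectation, by Lemma 1(c).

The total is at most $3G^*(\mu)\le27\,G(\mu,\mathbf a)$. ∎

**Proof of Claim 4.** Every restriction of $\mathbf c$ is feasible, so $\Psi\le f(\mathbf o)$ by Lemma 1(a).

If $U$ is atypical, then $\Psi=0$. Otherwise $|\mathbf c|\le33qB$, and the round has $J\le34qn/z$ buffers. Let $\mathbf s_j,Z_j,D_j$ be the values of $\mathbf s,Z,D$ when buffer $j$ was closed, and put $\mathbf c_j=\mathbf c_{Z_j}$.

No element of $Z_j$ is selected later. So the final $\mathbf s$ of the round satisfies $\mathbf s_j\sqcup\mathbf X_{Z_j}\sqsubseteq\mathbf s\triangleright\mathbf X$. Add the parts of $\mathbf c_1,\dots,\mathbf c_J$ outside $supp(\mathbf X)$ to $\mathbf s\triangleright\mathbf X$ in turn. Lemma 1(a) gives
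$$\Psi(\mathbf s)\le\sum_jD_j(\mathbf c_j)\le3\tau|\mathbf c|+216\,\epsilon M\sum_{j:\,\mathbf c_j\ne\mathbf 0}\big(1+\kappa(|\mathbf c_j|)\big).$$
The last sum has at most $34q\min\{B,n/z\}$ terms. For ENUM, $\sum_j\kappa(|\mathbf c_j|)\le33qB/t$. For the other two routines, Cauchy–Schwarz gives
$$\sum_j\kappa(|\mathbf c_j|)\le\sqrt{\frac{kJ|\mathbf c|}{t\theta}}\le34q\sqrt{\frac{knB}{t\theta z}}=\frac{34q\Lambda}\epsilon.\qquad∎$$

## D. The Step Routines

**Proof of Lemma 3.** Let $\xi(\mathbf X)$ be the largest $F$-value of a piece of $\mathbf X$, with $\xi(\mathbf 0)=0$. Let $v$ be the least value with $\Pr[\xi>v]\le n^{-2}$. Then $\Pr[\xi\ge v]\ge n^{-2}$, so calibration gives $M\ge v$ except with probability $1/(6n^2)$.

Assume $M\ge v$. If $\xi(\mathbf X)\le M$, then $f(\mathbf X)\le2M(1+|\mathbf X|/B)$. In every case $f(\mathbf X)\le2nM$. The variable $|\mathbf X|$ is binomial with mean at most $B/2$, so $\mathrm E(1+|\mathbf X|/B)^2\le3$. Hence
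$$\mathrm Ef(\mathbf X)^2\le12M^2+4M^2=(4M)^2.$$
The lemma follows from $0\le f(\mathbf s\sqcup\mathbf X)\le2M+f(\mathbf X)$. ∎

**Proof of Lemma 5.**

*Estimation.* ENUM evaluates $G_F$ exactly, in time $(nk)^{O(t)}$.

For REWEIGHT, $G_F(\mu_A,\mathbf a)$ is a difference of two expectations $\mathrm EF(\mathbf s\sqcup\mathbf Y)$, where $\mathbf Y$ has independent coordinates. Outside $A$, the law of $\mathbf Y(e)$ is that of $\mathbf X(e)$. On $A$, it mixes that law with a point mass of weight $\delta_A$. The likelihood ratio $\ell$ of $\mathbf Y$ with respect to $\mathbf X$ therefore satisfies
$$\mathrm E\,\ell(\mathbf X)^2\le(1+\delta_A^2k/\theta)^{|A|}\le e^t.$$
Thus $\ell(\mathbf X)F(\mathbf s\sqcup\mathbf X)$ is an unbiased estimator with variance at most $e^t(3nM)^2$.

There are at most $2(2k)^n$ expectations to estimate. Apply the median-of-means estimator to one common sample, with $O(n\log2k)$ groups of size $O(e^tn^2/\epsilon^2)$. By a union bound, all estimates are within $\epsilon\omega/2$, except with probability $1/(6n^2)$.

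*Moves.* By Lemma 1(c), $\mathrm Ef(\mathbf s\sqcup\mathbf X_{Z\setminus T})\le\mathrm Ef(\mathbf s\sqcup\mathbf X)\le\omega$. Hence $|G_F-G|\le\epsilon(2\omega+G)$, and
$$(1-\epsilon)G-\sigma\le\tilde G\le(1+\epsilon)G+\sigma.$$
If (3) holds for the maximizer $\mathbf a$, then
$$G(\mu,\mathbf a)\ge\tfrac23\big(\tilde G(\mu,\mathbf a)-\sigma\big)\ge\max\{\tau|\mu|,\ \tilde G(\mu,\mathbf a)/3\},$$
$$G^*(\mu)\le2\big(\tilde G(\mu,\mathbf a)+\sigma\big)\le3\tilde G(\mu,\mathbf a).$$
Conditioning on $T\ne\emptyset$ multiplies $G$, $G^*$ and $|\mu|$ by the same factor. So the move is correct.

*Closing.* If (3) fails throughout the family, every $\mu$ in it has
$$G^*(\mu)\le3\tau|\mu|+6\sigma.\tag4$$
Let $\mathbf c$ have support $A=\{e_1,\dots,e_b\}$. For ENUM, cut $A$ into $\lceil b/t\rceil$ sets of size at most $t$. Then (4) and Lemma 1(a) give $D(\mathbf c)\le3\tau b+6\sigma(1+b/t)$.

For REWEIGHT, write $\delta=\delta_A$ and $A_i=\{e_1,\dots,e_{i-1}\}$. With $T\sim\mu_A$, consider the following two $k$-sets, restricted to $Z\setminus\{e_i\}$:
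$$\mathbf Y_i=\mathbf X_{Z\setminus T}\sqcup\mathbf c_{T\cap A_i},\qquad\mathbf Y_i'=\mathbf X\triangleright\mathbf c_{A_i}.$$
Adding elements in order gives
$$G(\mu_A,\mathbf c)=\delta\sum_i\mathrm E\,\Delta_{e_i,\mathbf c(e_i)}f(\mathbf s\sqcup\mathbf Y_i),\qquad D(\mathbf c)=(1-\theta)\sum_i\mathrm E\,\Delta_{e_i,\mathbf c(e_i)}f(\mathbf s\sqcup\mathbf Y'_i).$$
Both $k$-sets have independent coordinates. For $e\in A_i$, the label $\mathbf c(e)$ has probability $\delta+(1-\delta)\theta/k$ in $\mathbf Y_i$ and $1-\theta+\theta/k$ in $\mathbf Y_i'$. The first is at most the second, because $\delta\le1/2\le1-\theta$. Every other nonzero label, at any coordinate, has probability at most $\theta/k$ in $\mathbf Y_i$ and exactly $\theta/k$ in $\mathbf Y_i'$.

We can therefore couple them so that $\mathbf Y_i\sqsubseteq\mathbf Y_i'$. Diminishing returns and (4) give
$$D(\mathbf c)\le G^*(\mu_A)/\delta\le3\tau b+6\sigma\Big(2+\sqrt{kb/(t\theta)}\Big).$$
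Since $12\sigma=216\,\epsilon M$, both routines close correctly. ∎

## E. Lower Bounds

Both instances use a random hidden $k$-set $\mathbf h$. With $\beta=B/n$, each element is independently **hidden** with probability $\beta$, and a hidden element receives a uniform label. We compare $\mathrm Ef(\mathbf o)$ with $\mathrm Ef(\text{output})$.

By averaging, we may fix the algorithm's coins and, in random order, the order. We may also assume that the algorithm respects its resource bounds whatever answers it receives. We use the fact that a binomial variable with mean $b$ is at least $\lfloor b\rfloor$ with probability at least $1/2$.

Each objective below is a sum of nondecreasing concave functions of nonnegative additive functions of element–label pairs. It is therefore monotone and $k$-submodular.

**Proof of Lemma 6.** Let $H(\mathbf s)=|\{e:\mathbf s(e)=\mathbf h(e)\ne0\}|$ and $\nu=6m\beta+2\log_2n$. Define
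$$f(\mathbf s)=\frac\nu\epsilon\,\mathbf 1[\mathbf s\ne\mathbf 0]+H(\mathbf s).$$
Let $F(\mathbf s)=f(\mathbf s)-H(\mathbf s)$ if $H(\mathbf s)\le\nu$, and $F(\mathbf s)=f(\mathbf s)$ otherwise. Then $|F-f|\le\epsilon f$.

Run the algorithm with the answer $\nu/\epsilon$ to every nonempty query. This run does not depend on $\mathbf h$. Each of its queries lies within one of the $n$ sets held just after an arrival. By the Chernoff bound, each such set contains more than $\nu$ hidden elements with probability at most $2^{-\nu}\le n^{-2}$. So the real run differs with probability at most $1/n$, and
$$\mathrm Ef(\text{output})\le\nu/\epsilon+B\beta+B/n\le2\nu/\epsilon.$$
Since $\mathrm Ef(\mathbf o)\ge B/2$, the ratio is at least $\epsilon B/(4\nu)$. This gives the first bound.

If $mB\le n^{1-\gamma}$, take $\nu=\lceil2/\gamma\rceil$ instead. The failure probability for each set is then at most $(m\beta)^\nu\le n^{-2}$, and the rest of the argument is unchanged. ∎

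**Proof of Lemma 7.**

*The instance.* Divide the last $JW$ elements of the stream into $J=\lfloor n/W\rfloor$ consecutive blocks $V_1,\dots,V_J$ of length $W$. Put $b=\beta W\ge1$. Let $n_j(\mathbf s)$ count the elements of $V_j$ selected by $\mathbf s$, and let $H_j(\mathbf s)$ count those among them whose label agrees with $\mathbf h$. Define
$$f(\mathbf s)=\frac Br\,\mathbf 1[\mathbf s\ne\mathbf 0]+\sum_{j=1}^J\min\Big\{b,\ \frac{n_j(\mathbf s)}r+H_j(\mathbf s)\Big\}.$$
Taking up to $\lfloor b\rfloor$ hidden elements from each block, with their hidden labels, is feasible. Hence $\mathrm Ef(\mathbf o)\ge J\lfloor b\rfloor/2\ge B/8$.

If $V_j$ is the last block that $\mathbf s$ meets, let $F^\circ(\mathbf s)$ be $f(\mathbf s)$ with $H_j(\mathbf s)$ replaced by $\bar H=\beta n_j(\mathbf s)/k$. If $\mathbf s$ meets no block, let $F^\circ(\mathbf s)=f(\mathbf s)$. The oracle is
$$F(\mathbf s)=\begin{cases}F^\circ(\mathbf s)&\text{if }|F^\circ(\mathbf s)-f(\mathbf s)|\le\epsilon f(\mathbf s),\\ f(\mathbf s)&\text{otherwise.}\end{cases}$$
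For each $\mathbf h$, this is a fixed function with $|F-f|\le\epsilon f$.

*An ideal run.* Phase $j$ starts when the first element of $V_j$ arrives, and lasts until the next phase starts or the algorithm ends. In the ideal run, a query made in phase $j$ that meets $V_j$ is answered by $F^\circ$. All other queries are answered by $F$.

For $j<J$, let $C_j$ be the set of elements of $V_j$ held when phase $j$ ends. Later queries meet $V_j$ only inside $C_j$. So everything up to the end of phase $j$ depends on $\mathbf h$ only through its values on $C_1\cup\dots\cup C_{j-1}$.

We may therefore draw $\mathbf h$ on $C_j$ when phase $j$ ends, and on all other elements after the output is chosen. It follows that the ideal output satisfies
$$\mathrm E\sum_jH_j\le(J-1)m\beta+\frac{B\beta}k\le\frac{2B}r.$$
The last step uses $J=1$ or $W\ge rm$, together with $r\le nk/B$.

*The two runs rarely differ.* Consider an ideal query $\mathbf s$ made in phase $j$ that meets $V_j$. It is independent of $\mathbf h$ on $V_j$. Given the history before it, $H_j(\mathbf s)$ is thus binomial with mean $\bar H$.

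If $n_j(\mathbf s)\ge rb$, the $j$th minimum equals $b$ in both $f$ and $F^\circ$, so $F(\mathbf s)=F^\circ(\mathbf s)$. Otherwise $f(\mathbf s)\ge(B+n_j(\mathbf s))/r$, and $F(\mathbf s)\ne F^\circ(\mathbf s)$ requires
$$|H_j(\mathbf s)-\bar H|>\nu:=\epsilon\,(B+n_j(\mathbf s))/r.$$
We have $\nu\ge\epsilon B/r\ge2L$. We also have $\nu^2\ge4L\bar H$ in both cases:

- In case (i), $\nu^2\ge4\epsilon^2B\,n_j(\mathbf s)/r^2\ge4L\bar H$.
- In case (ii), $\bar H\le rb\beta/k=rB^2W/(n^2k)$, so $4L\bar H\le\epsilon^2B^2/r^2\le\nu^2$.

By Bernstein's inequality, the deviation has probability at most $2\exp(-\nu^2/(2\bar H+\nu))\le2e^{-L}$. A union bound over the $Q$ queries shows that the two runs differ with probability at most $1/n$.

*The ratio.* Every feasible $\mathbf s$ has $f(\mathbf s)\le2B/r+\sum_jH_j(\mathbf s)$ and $\sum_jH_j(\mathbf s)\le B$. Since $r\le n$,
$$\mathrm Ef(\text{output})\le\frac{2B}r+\frac{2B}r+\frac Bn\le\frac{5B}r.$$
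The ratio is therefore at least $r/40$. In case (i) there is a single block, so neither the instance nor the argument depends on the order. ∎
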